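# Inside Information in Coordinated Attacks against Contextual Bandits: Limits and Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform serves polynomially many users who share a contextual bandit with $S$ contexts and $A$ actions. A constant fraction of its accounts belong to a coalition. Kwon, Efroni, Caramanis and Mannor proved that an $\epsilon$-optimal policy then costs about $\min(S,A)/\epsilon^2$ interactions *per user*. Their coalition knows the true instance. We show that this knowledge is what creates the barrier.

Suppose that the platform and the coalition share a prior and that honest feedback is kept private. Then for every prior and every fixed $\beta>0$, a polynomial-time algorithm needs only $O((SA/\epsilon)^\beta/\epsilon^2)$ interactions per user. If the coalition can also draw $m$ genuine samples in total, the worst-case cost is
$$1/\epsilon^2+\min\{m,\ \min(S,A)/\epsilon^2\},$$
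up to a factor $(SA/\epsilon)^\beta$. On the hard instances of Kwon et al., the barrier appears only at $m\approx SA/\epsilon^2$, when the coalition can solve the problem by itself. The upper bounds follow from a dichotomy that holds for arbitrary fake feedback: either the instance can be list-decoded from the pooled data, or the fake feedback alone narrows it down.

## 1 Introduction

Recommendation platforms pool the feedback of many users so that none of them has to explore for long. Pooling invites manipulation, because fake accounts are cheap. Kwon et al. [13] measured the damage in contextual bandits. When a constant fraction of polynomially many users is adversarial, the number of interactions needed per user grows with $\min(S,A)$, and adding users does not help.

Their attack makes the optimal actions look ordinary. To carry it out, the fake accounts must know which actions are optimal, which is what the platform is trying to learn. This paper determines how the per-user cost depends on such knowledge.

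**Problem Setup.** We use the multi-user model of [13] and make the information of the coalition explicit. The instance is drawn from an arbitrary prior, which represents everything that is publicly known. The coalition controls up to a quarter of the accounts, coordinates them freely and has unlimited computing power. It cannot read the feedback of other users. Its inside information consists of $m$ genuine interactions with the bandit, which we call *probes*. The case $m=0$ models a farm of bots, and large $m$ allows the attack of [13].

**Goal of the Paper.** Kwon et al. close by asking how many individuals must collude to sway a decision. We ask how much they must know.

Even $m=0$ presents three difficulties. Bots can plant false signals that are stronger than the true one. A general prior may let them predict part of the true signal and cancel it. Finally, adaptive exploration leaks information, since the actions shown to the bots reflect what the platform has learned.

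**Main Results.** Write $K=\min(S,A)$. All upper bounds below use polynomially many users, with an exponent that depends on $\beta$.

- **Robust Algorithm.** For $m=0$ and every prior, $O((SA/\epsilon)^\beta/\epsilon^2)$ interactions per user suffice. The algorithm runs in polynomial time and needs only samples from the prior. With quasi-polynomially many users, the overhead over $1/\epsilon^2$ is polylogarithmic (Theorem 5.3).
- **The Price of Inside Information.** For general $m$, the worst-case per-user cost is $\epsilon^{-2}+\min\{m,K/\epsilon^2\}$. The upper bound holds up to a factor $(SA/\epsilon)^\beta$ and the lower bound up to logarithms (Corollary 5.5). A platform with $O_\beta(m)$ trusted samples of its own avoids the second term (Theorem 5.4).
- **A Threshold for the Known Hard Instances.** On the instances of [13], the cost stays near $1/\epsilon^2$ until $m$ reaches about $SA/\epsilon^2$. Within a logarithmic factor of that point it rises to about $K/\epsilon^2$ (Theorems 3.4 and 4.1).

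### 1.1 Comparison to Previous Work

**Bandits with Adversarial Users.** The closest work is [13], which proves bounds of order $K\alpha/\epsilon^2$ from above and nearly $K\alpha^2/\epsilon^2$ from below, where $\alpha$ is the adversarial fraction. Later work treats linear bandits [15] and reinforcement learning [6, 14], and also allows arbitrary adversarial reports. In the regime of the lower bound of [13], we know of no earlier algorithm that avoids the factor $K$, even for $m=0$. Our lower bounds reuse their reward-tape construction.

**Knowledge of the Attacker.** Attacks on recommenders with little domain knowledge have been studied empirically [16]. Resnick and Sami [19] bound the information lost in resisting fake raters. Blanc and Valiant [3] show that seeing the *sample* does not strengthen a statistical adversary, but their oblivious adversary still knows the *distribution*. We restrict knowledge of the distribution.

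**Untrusted Batches and List Decoding.** The feedback of one user is an untrusted batch [18]. Semidefinite relaxations are a standard tool for such data [4, 11], and list-decodable estimation was developed in [7]. Against a fully informed adversary, high-accuracy lists must be exponentially long [5]. Our ball test adapts difference-of-pairs filtering [9] and the moment and packing arguments of [10, 12].

**Other Related Work.** Reading parameters from slices of moment tensors is a classical idea [1]. Lemma 5.1 is an elementary relative of the hypergraph container method [2, 20]. Separations between oblivious and data-aware poisoning are known for feature selection [8].

## 2 Preliminaries

An instance $\theta=(\nu,\mu)$ consists of a context distribution $\nu$ on $\mathcal S$ and mean rewards $\mu:\mathcal S\times\mathcal A\to[0,1]$. Rewards are binary, as in the lower bound of [13]. Put $u(s,a)=\nu(s)\mu(s,a)$, so that a policy $\pi:\mathcal S\to\mathcal A$ has value $\sum_s u(s,\pi(s))$. Throughout, $A\ge2$, $0<\epsilon<1$ and $0<\alpha\le1/4$. The interaction is as follows.

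1. Nature draws $\theta$ from a prior $\Pi$ known to both sides. Without seeing $\theta$, the coalition takes over at most $\alpha L$ of the $L$ users. These users are *bad* and the others are *good*.
2. There are $N$ rounds, and every user arrives once per round in a fixed order. A good user draws $s\sim\nu$, receives an action $a$ and returns a $\mathrm{Ber}(\mu(s,a))$ reward. A bad user reports any context and any binary reward.
3. The coalition knows the learner's algorithm and sees everything that happens on its own accounts. It does not see the learner's coins or the interactions of good users.
4. The coalition may make $m$ probes, adaptively and at any time. In a probe it sees $s\sim\nu$, chooses $a$ and sees a $\mathrm{Ber}(\mu(s,a))$ reward.

**Definition 2.1.** A learner *succeeds on $(\Pi,m)$* if, against every coalition, it returns an $\epsilon$-optimal policy with probability at least $2/3$. The probability includes the draw of $\theta$. Let $N^*(m)$ be the least $N$ such that for every prior some learner succeeds.

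**Theorem 2.2** ([13, Theorem 5.1], with $\alpha=1/4$). *If $L=\Omega(SA\log(SA))$, a polynomial-time learner returns an $\epsilon$-optimal policy with probability at least $2/3$ after $O(K/\epsilon^2)$ rounds, even if the bad users know $\theta$.*

**Notation.** The symbols $C,C_0,C_1$ denote large absolute constants and $c_0,c_1,c_2$ small ones. We write $e_z$ for a standard basis vector and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Let $D=\lceil10^4SA/\epsilon\rceil$. Fix an integer $k$ with $2\le k\le\log_2D$, and set
$$M=D^{1/k},\qquad R=256kM^2,\qquad \tau=2RM^8,\qquad n=\lceil(4k\tau/\epsilon)^2\rceil .$$
Thus $4k\tau/\epsilon\le\sqrt n\le5k\tau/\epsilon$ and $n=O(k^4D^{20/k}/\epsilon^2)$. Users are divided into uniformly random disjoint *groups* of size $\ell=D^{C_1k^2}$. Users outside the groups receive a fixed action and are ignored.

Let $|w|_*=\sum_s\max_a|w(s,a)|$. Then $|w|_*\le\|w\|_1$ and $|u|_*\le1$. An estimate $\hat u$ is *accurate* if $|\hat u-u|_*\le\epsilon/4$, in which case its greedy policy is $\epsilon/2$-optimal. It suffices to find a list that contains an accurate estimate.

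**Lemma 2.3.** *Given a list of $D^{O(k^2)}$ estimates, one of them accurate, and one group per estimate, $O(1/\epsilon^2)$ further rounds yield an $\epsilon$-optimal policy with probability at least $1-1/D$. This holds whatever the coalition knows.*

*Proof.* Draw the groups afresh. Each group plays the greedy policy of one estimate for $\lceil400/\epsilon^2\rceil$ rounds. By Chebyshev's inequality, a good user's average reward is within $\epsilon/4$ of the policy's value with probability at least $0.99$. By Hoeffding's inequality and a union bound, with probability at least $1-1/D$ more than half of every group consists of such users. Return the policy with the largest median average. ∎

## 3 Warm Up: Two Base Cases

We give two tests. The first needs no knowledge of the instance, and the second needs a rough approximation to it. Each either produces an accurate estimate or certifies that the bad users' reports contain information about $\theta$.

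**Experiments.** An experiment is specified by a nonempty set $Z\subseteq\mathcal S\times\mathcal A$ and is run on one group. Let $Z_s=\{a:(s,a)\in Z\}$. In a *block* of $n$ rounds, the learner answers context $s$ with a uniform action from $Z_s$. If $Z_s$ is empty, it plays a fixed action and discards the round. The block is summarized by
$$y=n^{-1/2}\sum_{t}r_t\,e_{(s_t,a_t)}\in\mathbb R^Z .$$
Each user plays $k$ blocks $y^1,\dots,y^k$. The user then plays one round with a uniform action from $\mathcal A$, summarized by $v=Ar\,e_{(s,a)}$. We call $(y^1,\dots,y^k,v)$ the user's *record*.

Every record satisfies $\|y^j\|_1\le\sqrt n$ and $\|v\|_1\le A$. For a good user the $k+1$ parts are independent, and
$$\mathbb E v=u,\qquad \mathbb Ey^j=x,\qquad\text{where } x(s,a)=x_{\theta,Z}(s,a):=\sqrt n\,u(s,a)/|Z_s| .$$
An experiment is *regular* if at least half of its users are good and their low-order empirical moments are close to the true ones. Appendix A.1 gives the exact definition and shows that regularity fails with probability at most $e^{-\sqrt\ell}$.

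**A stable filter.** Both tests first downweight outliers. The weights given to bad users must not depend noticeably on the good data, since otherwise filtering could itself correlate the fake feedback with $\theta$.

Given $Y_1,\dots,Y_p\in\mathbb R^E$ and a level $\Lambda$, the *filter* returns the minimizer over $w\in[0,1]^p$ of
$$\frac1p\sum_i(1-w_i)^2+\Lambda^{-2k}\max_F\ \frac1p\sum_iw_i\langle Y_i^{\otimes k},FY_i^{\otimes k}\rangle. \tag{1}$$
Here $F$ ranges over positive semidefinite matrices indexed by $E^k$ with diagonal entries at most $1$.

**Lemma 3.1.** *Let $w$ be the output of the filter.*

*(a) For all $f\in[-1,1]^E$, we have $\frac1p\sum_iw_i\langle f,Y_i\rangle^{2k}\le\Lambda^{2k}$.*

*(b) Suppose $G\subseteq[p]$ satisfies $\|\frac1p\sum_{i\in G}Y_i^{\otimes2k}\|_1\le\eta^2\Lambda^{2k}$. Let $w^\circ$ be the output when the vectors indexed by $G$ are replaced by zero. Then $w^\circ=1$ on $G$, and $\frac1p\sum_i|w_i-w_i^\circ|\le\eta$.*

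### 3.1 No Approximation Is Known: The Ball Test

Apply the filter at level $16kM$ to the $\ell^2$ differences $y_i^1-y_j^1$, obtaining weights $w_{ij}$. For every user $i$, output
$$\hat u_i=\sum_jw_{ij}v_j\Big/\sum_jw_{ij}.$$
Ratios with zero denominator are omitted, here and below.

**Proposition 3.2.** *The bad records determine at most $2D$ points of $\mathbb R^Z$ with the following property. For every $\theta$, if the experiment is regular, then either the ball test outputs an accurate estimate, or $x_{\theta,Z}$ is within $\ell_1$ distance $R/2$ of one of these points.*

The filter links good users to one another. It links them to a noticeable number of bad users only if those users imitate $x$, and a fixed set of records can imitate only a few well-separated points.

### 3.2 An Approximation Is Known: The Key Test

Suppose we have a center $c\in\mathbb R^Z$ with $\|x-c\|_1\le R$. The bad users may now be indistinguishable from the good ones. What remains unknown is mainly the set of *spikes*
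$$I_\theta(Z,c)=\{z\in Z:\ |x(z)-c(z)|>\tau/|Z|\}.$$

Apply the filter at level $(2R)^kD^3$ to the tensors $Y_i=(y_i^1-c)\otimes\cdots\otimes(y_i^k-c)$. For every *key* $\kappa\in Z^k$, output
$$\hat u_\kappa=\sum_iw_iY_i(\kappa)v_i\Big/\sum_iw_iY_i(\kappa).$$
The *density* of $\mathcal H\subseteq Z^k$ is $|\mathcal H|/|Z|^k$.

**Proposition 3.3.** *The bad records and $c$ determine a set $\mathcal H\subseteq Z^k$ of density at most $D^{-2}$ with the following property. For every $\theta$ with $\|x_{\theta,Z}-c\|_1\le R$, if the experiment is regular, then either the key test outputs an accurate estimate, or $I_\theta(Z,c)^k\subseteq\mathcal H$.*

A key assigns a signed weight to every user. If it consists of spikes, the weights of the good users add up, with a signal that is raised to the $k$th power. The weights of the bad users nearly cancel, except on a sparse set $\mathcal H$ of keys. A single key of spikes that the coalition failed to anticipate therefore reveals all of $u$.

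This already handles the hard instances of [13]. For $\epsilon\le1/16$, let $\Pi_0$ be the prior in which $\nu$ is uniform, the actions $a^*(s)$ are independent and uniform, and
$$\mu(s,a)=\tfrac12+4\epsilon\,\mathbf 1[a=a^*(s)]. \tag{2}$$

**Theorem 3.4.** *Let $L\ge D^{Ck^2}$ and $m\le c_0SA/(k\epsilon^2)$. A learner with running time $D^{O(k^2)}$ succeeds on $(\Pi_0,m)$ with $N=O(k^5D^{20/k}/\epsilon^2)$.*

The proofs for this section are in Appendix A.

## 4 Lower Bound

Let $\lambda=\log(SAL/\epsilon)$. The restriction on $\epsilon$ below has the same form as the one in the proof of the lower bound of [13].

**Theorem 4.1.** *Let $L\ge30/\alpha$ and $\epsilon\le c_0\alpha/\lambda^{3/2}$.*

*(a) For every $m\ge0$,*
$$N^*(m)=\Omega\Big(\frac{\alpha^2}{\lambda^4}\Big(\frac1{\epsilon^2}+\min\Big\{m,\frac K{\epsilon^2}\Big\}\Big)\Big).$$

*(b) If $A\ge8$ and $m\ge CSA\lambda/\epsilon^2$, every learner that succeeds on $(\Pi_0,m)$ has $N=\Omega(\alpha^2K/(\lambda^2\epsilon^2))$.*

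Following [13], we let users read rewards from tapes drawn in advance. Let $n_0=\lfloor c_1\alpha^2/(\epsilon^2\lambda)\rfloor$, $P_0=\mathrm{Ber}(\frac12)^{\otimes n_0}$ and $P_1=\mathrm{Ber}(\frac12+4\epsilon)^{\otimes n_0}$. The next statement is a variant of their Lemma 4.2.

**Lemma 4.2.** *There is a distribution $\tilde P$ with $d_{TV}(\tilde P,P_1)\le1/(100L)$ and $\tilde P\le(1+\alpha/40)P_0$ pointwise.*

In both attacks, each user is bad independently with probability $\alpha/2$. If this gives more than $\alpha L$ bad users, the coalition gives up, which has probability at most $e^{-\alpha L/6}\le0.01$. Replacing $P_1$ by $\tilde P$ for all good users changes probabilities by at most another $0.01$.

### 4.1 Two Arms and No Probes

Take one context and rewards (2), with $a^*$ uniform in $\{1,2\}$. Let $N\le n_0$. Each user has one tape for each of the two arms and answers other actions with fair coins. Put $U=P_0\otimes P_0$, $U_1=\tilde P\otimes P_0$ and $U_2=P_0\otimes\tilde P$.

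The coalition secretly draws $b$ uniformly from $\{0,\dots,9\}^2$. Each bad user draws its two tapes from
$$Q=U-(2/\alpha-1)\sum_{a=1}^2b_a(U_a-U).$$
This is a distribution, because $U_a-U\le\alpha U/40$ and $18\cdot2/40\le1$. Given $a^*$ and $b$, the users' tapes are independent with law
$$U+(1-\alpha/2)\sum_{a=1}^2(\mathbf 1[a=a^*]-b_a)(U_a-U).$$
They therefore depend on $a^*$ only through $e_{a^*}-b$. The laws of $e_1-b$ and $e_2-b$ are at total variation distance $0.19$. Hence the learner finds $a^*$ with probability at most $0.595+0.02<2/3$. This proves $N^*(m)>n_0$ for every $m$.

### 4.2 Coalitions with Probes

The attack of [13] needs only limited independence among the optimal actions. Let $t=\lceil10\lambda\rceil$.

**Lemma 4.3.** *Let $\nu$ be uniform on $S'$ contexts and let the rewards be (2). Suppose each $a^*(s)$ is uniform on $A'\ge8$ actions, and these variables are $t$-wise independent. If $m$ probes identify $a^*$ with probability at least $0.99$, then every successful learner has $N>\min(S',A')\,n_0/(44\lambda)$.*

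For part (a) of the theorem, we take $a^*$ to be a random polynomial of degree less than $t$ over a field of size $q$. The coalition identifies it from about $q/\epsilon^2$ probes in total, and then forces about $q/\epsilon^2$ interactions on every user. Appendix B gives the details.

## 5 Main Algorithm

For a general prior, the coalition may be able to predict the spikes, and the key test may fail. In that case the spikes lie in a much smaller set, on which we can repeat the two tests.

**Lemma 5.1.** *Let $\mathcal H\subseteq Z^k$ have density less than $1/D$. In time $D^{O(k)}$ one can list at most $D^k$ subsets of $Z$, called containers, each of size less than $|Z|/M$, such that every $I\subseteq Z$ with $I^k\subseteq\mathcal H$ lies in one of them.*

A *node* is a finite sequence $(Z_0,c_0,Z_1,c_1,\dots)$ with $Z_0=\mathcal S\times\mathcal A$, $c_i\in\mathbb R^{Z_i}$, $Z_{i+1}\subseteq Z_i$ and $|Z_{i+1}|<|Z_i|/M$. A child of a node appends one entry. There are three kinds of nodes.

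- A *ball node* ends with a nonempty set $Z_i$. There we run the ball test on $Z_i$.
- A *key node* ends with a center $c_i$. There we run the key test on $(Z_i,c_i)$.
- A *leaf* ends with the empty set.

Since $SA/M^k<1$, every path from the root $(Z_0)$ reaches a leaf within $2k$ steps.

An instance $\theta$ is *consistent* with a node if $\|x_{\theta,Z_i}-c_i\|_1\le R$ for every $c_i$ present and $I_\theta(Z_i,c_i)\subseteq Z_{i+1}$ for every $Z_{i+1}$ present. The *estimate of a leaf* is
$$\hat u(s,a)=|(Z_i)_s|\,c_i(s,a)/\sqrt n\qquad\text{for }(s,a)\in Z_i\setminus Z_{i+1}.$$

**Lemma 5.2.** *If $\theta$ is consistent with a leaf, the estimate of that leaf is accurate.*

At every consistent internal node, then, either the test succeeds or the bad records point to a short list of children, one of which is consistent. The learner cannot tell which records are bad. When $m=0$, however, those records carry no more information than the prior, so the learner can compute suitable children in advance.

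> **Algorithm 1: Learning with sealed feedback**
>
> 1. Using samples from $\Pi$, build a tree of $D^{O(k^2)}$ nodes as in Appendix C.2.
> 2. Give every internal node its own group, and run all the experiments simultaneously for $kn+1$ rounds.
> 3. List the outputs of all tests and the estimates of all leaves.
> 4. Select a policy from this list using Lemma 2.3.

**Theorem 5.3.** *Let $m=0$ and $L\ge D^{Ck^2}$. For every prior and every coalition, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $0.99$, using*
$$N=O\big(k^5D^{20/k}/\epsilon^2\big)$$
*interactions per user. It takes $D^{O(k^2)}$ time and samples from the prior.*

A constant $k\ge20/\beta$ gives polynomial time and polynomially many users. The choice $k=\lfloor\log_2D\rfloor$ gives $N=O(\log^5(D)/\epsilon^2)$ with $\exp(O(\log^3D))$ users.

When $m>0$, the coalition knows more than the prior. The learner can catch up by running independent copies of the coalition on genuine samples. The real coalition rarely finds a consistent child that all the copies miss.

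**Theorem 5.4.** *Let $L\ge D^{Ck^2}$. For every prior $\Pi$ and every $m$, some learner succeeds on $(\Pi,m)$ with*
$$N=O\big(k^2m+k^6D^{20/k}/\epsilon^2\big).$$
*If the learner may make $400k^2m$ probes of its own, the term $k^2m$ can be dropped.*

Take $k=\min\{\lceil20/\beta\rceil,\lfloor\log_2D\rfloor\}$ and combine this with Theorems 2.2 and 4.1.

**Corollary 5.5.** *Fix $\alpha\in(0,1/4]$ and $\beta\in(0,1]$. If $L\ge D^{C/\beta^2}$ and the conditions of Theorem 4.1 hold, then*
$$\Omega(\lambda^{-4})\ \le\ \frac{N^*(m)}{\epsilon^{-2}+\min\{m,\ \min(S,A)/\epsilon^2\}}\ \le\ O\big((SA/\epsilon)^\beta\big).$$

### 5.1 Discussion

**What must be secret.** Algorithm 1 needs honest feedback to stay private only during step 2. The tree can be public, and the coalition may be told $\theta$ before step 4.

**The role of the prior.** Some access to the prior is necessary. A coalition facing a point-mass prior knows $\theta$, so a single learner that ignores the prior remains subject to the lower bound of [13].

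**Limitations.** The exponent $O(1/\beta^2)$ in the number of users is large, and we have not optimized it. The learner of Theorem 5.4 comes from a minimax argument and is not efficient. The bounds match only for constant $\alpha$.

## 6 Future Work

It remains open whether a fixed polynomial number of users allows a polylogarithmic overhead. It would also be useful to compute, for a given prior, the number of probes at which the barrier appears. Markov decision processes raise a further difficulty: exploration there must be adaptive, so the learner's own behavior gives the coalition inside information.

## A Deferred Proofs for Section 3

Write $\mathcal G$ and $\mathcal B$ for the good and bad users of a group.

### A.1 Regularity and Moments

An experiment is *regular* if $|\mathcal G|\ge\ell/2$ and every monomial of degree at most $2k^2$ in the coordinates of a record has average over $\mathcal G$ within $D^{-C_0k^2}$ of its expectation.

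There are $D^{O(k^2)}$ such monomials, and each is bounded by $D^{O(k^2)}$ because $n\le D^{O(1)}$. Apply Hoeffding's inequality to the random choice of the group and then to the good records. For $C_1$ large relative to $C_0$, regularity fails with probability at most $e^{-\sqrt\ell}$. In particular, $D^{O(k^2)}$ experiments are all regular with probability at least $1-1/D$.

Below we replace averages over $\mathcal G$, or over $\mathcal G\times\mathcal G$, by expectations. Each quantity treated this way is an array of $D^{O(k^2)}$ polynomials of degree at most $2k^2$, with coefficients of total size $D^{O(k^2)}$. Over $\mathcal G\times\mathcal G$, the average of a monomial factors into two averages over $\mathcal G$. We choose $C_0$ so that each replacement costs at most $D^{-k-1}$ in $\ell_1$ norm.

**Lemma A.1.** *Let $y,y'$ be independent good blocks and let $\|x-c\|_1\le R$. Then*
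$$\|\mathbb E(y-x)^{\otimes2k}\|_1\le(4k)^{2k},\qquad\|\mathbb E(y-y')^{\otimes2k}\|_1\le(8k)^{2k},$$
$$\|\mathbb E(y-c)^{\otimes2k}\|_1\le(R+4k)^{2k}.$$

*Proof.* Write $y-x=n^{-1/2}\sum_{t\le n}X_t$, where the $X_t$ are independent and centered and $\|X_t\|_1\le2$. Expand the $j$th tensor power, for $1\le j\le2k$. A term has mean zero if some index appears exactly once. At most $j^jn^{j/2}$ terms remain, each of norm at most $2^j$. Hence $\|\mathbb E(y-x)^{\otimes j}\|_1\le(2j)^j\le(4k)^j$. The other two bounds follow by binomial expansion, since $\|\cdot\|_1$ is multiplicative under tensor products. ∎

### A.2 Proof of Lemma 3.1

The objective (1) equals $1$ at $w=0$, so its second term is at most $1$ at the minimizer. Taking $F=f^{\otimes k}(f^{\otimes k})^\top$ proves (a).

For (b), let $\Phi$ be the objective, and let $\Phi^\circ$ be the objective after the vectors in $G$ are replaced by zero. Clearly $w^\circ=1$ on $G$. For a feasible $F$, every score $\langle Y_i^{\otimes k},FY_i^{\otimes k}\rangle$ is nonnegative, and all entries of $F$ lie in $[-1,1]$. So the indices in $G$ contribute between $0$ and $\eta^2$ to the second term of (1), whatever the weights. Thus $\Phi^\circ\le\Phi\le\Phi^\circ+\eta^2$, and
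$$\Phi^\circ(w)\le\Phi(w)\le\Phi(w^\circ)\le\Phi^\circ(w^\circ)+\eta^2 .$$
The second term of (1) is convex in $w$. Strong convexity of the first term gives $\Phi^\circ(w)-\Phi^\circ(w^\circ)\ge\frac1p\sum_i(w_i-w_i^\circ)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

In both tests, (1) is a strongly convex program whose value and subgradients come from a semidefinite program of size $D^{O(k^2)}$. The ellipsoid method finds $w$ to accuracy $D^{-O(k^2)}$ in time $D^{O(k^2)}$. The ratios analyzed below have denominators at least $D^{-O(k)}$ in absolute value, so this error is negligible and we treat $w$ as exact.

### A.3 Proof of Proposition 3.2

Let $\Lambda=16kM$ and write $y_i=y_i^1$. Call $\xi\in\mathbb R^Z$ *imitated* if there is $\omega\in[0,1]^{\mathcal B}$ with
$$\sum_j\omega_j\ge\frac\ell D\qquad\text{and}\qquad\frac1\ell\sum_j\omega_j\langle f,y_j-\xi\rangle^{2k}\le(2\Lambda)^{2k}\quad\text{for all }f\in[-1,1]^Z. \tag{3}$$
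This notion depends only on the bad records.

*Few balls cover the imitated points.* Let $\xi,\xi'$ be imitated with weights $\omega,\omega'$, and let $o=\frac1\ell\sum_j\min(\omega_j,\omega_j')$ be their overlap. Take $f=\mathrm{sign}(\xi-\xi')$. Minkowski's inequality with the weights $\min(\omega_j,\omega_j')/\ell$ gives $o^{1/(2k)}\|\xi-\xi'\|_1\le4\Lambda$. So $o\ge1/(2D^2)$ implies $\|\xi-\xi'\|_1\le8\Lambda M=R/2$.

Suppose $2D$ imitated points, with weights $\omega^1,\dots,\omega^{2D}$, were pairwise more than $R/2$ apart. Bounding a maximum below by the sum minus the pairwise minima gives
$$1\ge\frac1\ell\sum_j\max_i\omega^i_j\ge\frac{2D}D-\binom{2D}2\frac1{2D^2}>1,$$
a contradiction. A maximal such family therefore has fewer than $2D$ points, and every imitated point is within $R/2$ of one of them.

*If $x$ is not imitated, the test succeeds.* Put $\omega_j=\frac1\ell\sum_{i\in\mathcal G}w_{ij}$ for $j\in\mathcal B$. Consider the $L^{2k}$ norm on $\mathcal G\times\mathcal B$ with weights $w_{ij}/\ell^2$. For $f\in[-1,1]^Z$, the function $\langle f,y_j-y_i\rangle$ has norm at most $\Lambda$ by Lemma 3.1(a). The function $\langle f,y_i-x\rangle$ has norm at most $((4k)^{2k}+1)^{1/(2k)}\le\Lambda$ by Lemma A.1 and regularity.

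So $\omega$ satisfies the second condition of (3) at $\xi=x$, and it must violate the first:
$$\sum_{i\in\mathcal G,\,j\in\mathcal B}w_{ij}<\ell^2/D.$$
Next apply Lemma 3.1(b) with $G=\mathcal G\times\mathcal G$ and $\eta=1/D$. Its hypothesis holds because $(8k)^{2k}+1\le(16k)^{2k}=D^{-2}\Lambda^{2k}$. We get
$$\sum_{i,j\in\mathcal G}(1-w_{ij})\le\ell^2/D.$$

By averaging, some $i\in\mathcal G$ has $\sum_j|w_{ij}-\mathbf 1[j\in\mathcal G]|\le4\ell/D$. After normalization, these weights are within $16/D$ in $\ell_1$ of the uniform distribution on $\mathcal G$. Since $\|v_j\|_1\le A$, we obtain $\|\hat u_i-u\|_1\le(16A+1)/D<\epsilon/4$. ∎

### A.4 Proof of Proposition 3.3

Let $\Lambda=(2R)^kD^3$ and $\sigma=(\tau/|Z|)^k\ge D^{-k}$. Let $w^\circ$ be the output of the filter when all good tensors are replaced by zero. Define
$$\Xi(\kappa)=\frac1\ell\sum_{i\in\mathcal B}w_i^\circ Y_i(\kappa)\,(1,v_i),\qquad\mathcal H=\{\kappa:\ \|\Xi(\kappa)\|_1>\sigma/D\}.$$
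These depend only on $c$ and the bad records.

*The set $\mathcal H$ is sparse.* Fix one of the $1+SA$ coordinates of $\Xi$, and let $f(\kappa)$ be its sign. The absolute values of this coordinate sum, over all $\kappa$, to at most $\frac A\ell\sum_{i\in\mathcal B}w_i^\circ|\langle f,Y_i\rangle|$. This is at most $A\Lambda$ by Lemma 3.1(a) and Hölder's inequality. Hence $\sum_\kappa\|\Xi(\kappa)\|_1\le D^2\Lambda$, and
$$\frac{|\mathcal H|}{|Z|^k}\le\frac{D^3\Lambda}{\tau^k}=\frac{D^6}{M^{8k}}=D^{-2}.$$

*The actual weights are close to $w^\circ$.* Let $\eta=\sigma/(D^2(3\sqrt n)^k)$. Then
$$\eta^{-1/k}=3M^2\sqrt n\,|Z|/\tau\le15kM^2SA/\epsilon\le D^3,$$
so $\eta^2\Lambda^{2k}\ge(2R)^{2k^2}$. The blocks of a good user are independent. Lemma A.1 and regularity therefore give
$$\Big\|\frac1\ell\sum_{i\in\mathcal G}Y_i^{\otimes2k}\Big\|_1\le(R+4k)^{2k^2}+1\le(2R)^{2k^2}.$$
By Lemma 3.1(b), $w^\circ=1$ on $\mathcal G$ and $\frac1\ell\sum_i|w_i-w_i^\circ|\le\eta$.

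*Decoding.* Suppose $\kappa=(z_1,\dots,z_k)$ lies in $I_\theta(Z,c)^k\setminus\mathcal H$. Put
$$\rho=\frac{|\mathcal G|}\ell\prod_{j=1}^k(x-c)(z_j),$$
so that $|\rho|\ge\sigma/2$. Write
$$\frac1\ell\sum_iw_iY_i(\kappa)(1,v_i)=\rho\,(1,u)+(\delta_0,\delta).$$
The error $(\delta_0,\delta)$ has three parts.

- Every record has $|Y_i(\kappa)|\le(2\sqrt n+R)^k\le(3\sqrt n)^k$. So replacing $w$ by $w^\circ$ costs at most $\eta(3\sqrt n)^k(1+A)\le\sigma/D$.
- The good users then contribute $\rho(1,u)$, by independence of the parts of a record, up to a sampling error of $D^{-k-1}\le\sigma/D$.
- The bad users contribute $\Xi(\kappa)$, whose norm is at most $\sigma/D$.

Thus $|\delta_0|+\|\delta\|_1\le6|\rho|/D$. Since $|u|_*\le1$,
$$|\hat u_\kappa-u|_*=\frac{|\delta-\delta_0u|_*}{|\rho+\delta_0|}\le\frac{6/D}{1-6/D}<\frac\epsilon4.\qquad∎$$

### A.5 Proof of Theorem 3.4

If $K\le40k^2M^8$, use Theorem 2.2. Otherwise run one key test with $Z=\mathcal S\times\mathcal A$ and $c\equiv\sqrt n/(2SA)$, and then apply Lemma 2.3.

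The vector $x-c$ equals $4\epsilon\sqrt n/(SA)>\tau/|Z|$ on $I=\{(s,a^*(s)):s\in\mathcal S\}$ and vanishes elsewhere. So $I$ is the set of spikes, and $\|x-c\|_1\le20k\tau/A\le R$. By Proposition 3.3, it suffices to show $\Pr[I^k\subseteq\mathcal H]\le0.2$.

Let $W$ consist of the group, the coalition's coins and everything the coalition sees during the experiment. It determines $\mathcal H$, and it depends on $\theta$ only through the probes. Independently draw a uniform tuple $\mathbf s$ of $k$ distinct contexts, and let $\mathbf a$ be the tuple of their optimal actions. The pair $(\mathbf s,\mathbf a)$ defines a key in $I^k$.

Let $P$ be the joint law of $(\mathbf s,a^*,W)$. Let $P'$ be the law obtained when probes at the contexts in $\mathbf s$ return fair coins. Under $P'$, the tuple $\mathbf a$ is uniform and independent of $(\mathbf s,W)$. So the expected number of probes that hit a pair of the key is at most $mk/(SA)$. By the chain rule, $\mathrm{KL}(P'\|P)=O(mk\epsilon^2/(SA))$. For small $c_0$, Pinsker's inequality gives $d_{TV}(P,P')\le0.05$.

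Under $P$, the tuple $\mathbf s$ is independent of $W$. Apply the last bound once to $(\mathbf s,\mathbf a,W)$ and once to $(\mathbf s,W)$. It follows that the law of $(\mathbf s,\mathbf a,W)$ under $P$ is within $0.1$ of the product of its three marginals.

Under that product, the key is independent of $\mathcal H$. It is also uniform on at least half of $Z^k$, because $S\ge k^2$. Therefore $\Pr[I^k\subseteq\mathcal H]\le0.1+2D^{-2}\le0.2$. ∎

## B Deferred Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $\Delta$ be the number of ones on a tape minus the number of zeros. Then $P_1/P_0\le e^{8\epsilon\Delta}$. Under $P_1$, the mean of $\Delta$ is $8\epsilon n_0\le\sqrt{n_0\lambda}$. By Hoeffding's inequality, the event $\mathcal E=\{\Delta\le4\sqrt{n_0\lambda}\}$ fails under $P_1$ with probability at most $e^{-4.5\lambda}\le(\epsilon/L)^4$.

Take $\tilde P=P_1(\cdot\mid\mathcal E)$. The total variation bound follows. For small $c_1$,
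$$\tilde P/P_0\le e^{32\sqrt{c_1}\alpha}\big/\big(1-(\epsilon/L)^4\big)\le1+\alpha/40.\qquad∎$$

### B.2 Proof of Lemma 4.3

Let $q=\min(S',A')$ and suppose $N\le qn_0/(44\lambda)$. The coalition first uses its probes to identify $a^*$. Bad users draw their contexts from $\nu$ and answer suboptimal actions with fair coins. Each answers its first $n_0$ optimal actions from a tape with law
$$\frac{P_0-(1-\alpha/2)\tilde P}{\alpha/2},$$
which is a distribution by Lemma 4.2. Good users answer their first $n_0$ optimal actions from a tape with law $P_1$.

Outside events of total probability $0.03$, the tapes can thus be coupled with independent fair tapes. The run then agrees with a *null run*, in which every reward is a fair coin, until some user exhausts a tape.

The null run is independent of $a^*$. Put $h=2N/q+10\lambda$. By the Chernoff bound, no user sees any context more than $h$ times, except with probability $LSe^{-10\lambda}$. Condition on such a null run and fix a user. Let $hX_s$ be the number of times this user played $(s,a^*(s))$. The variables $X_s\in[0,1]$ are $t$-wise independent, and $\sum_s\mathbb EX_s\le N/(A'h)\le1/2$.

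As in [21], consider the elementary symmetric polynomial $E_t$ of degree $t$ in the $X_s$. Its mean is at most $2^{-t}/t!$. If $\sum_sX_s\ge t$, then summing over ordered tuples of distinct indices gives $t!\,E_t\ge t(t-1)\cdots1$. Hence $\Pr[\sum_sX_s\ge t]\le2^{-t}$.

For $c_0$ small relative to $c_1$, we have $th\le n_0/2+110\lambda^2\le n_0$. A union bound shows that some tape is exhausted with probability at most $0.01$.

Finally, an $\epsilon$-optimal policy must agree with $a^*$ on three quarters of the $S'$ contexts. In the null run this has probability at most $4/(3A')\le1/6$, by Markov's inequality. So the learner succeeds with probability at most $1/6+0.04<2/3$. ∎

### B.3 Proof of Theorem 4.1

For (a), let $q_0=\min\{S,A,c_2m\epsilon^2/\lambda^2\}$. If $q_0<4t$, then $\min\{m,K/\epsilon^2\}=O(\lambda^3/\epsilon^2)$, and the bound $N^*(m)>n_0$ of Section 4.1 suffices.

Otherwise let $q$ be the largest power of two not exceeding $q_0$, so that $q\ge2t$. Identify $q$ contexts and $q$ actions with the field $\mathbb F_q$, and let $\nu$ be uniform on these contexts. Let $a^*$ be a uniform polynomial of degree less than $t$. Its values are uniform and $t$-wise independent.

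Two distinct polynomials differ on at least $q/2$ contexts. For a probe with a uniform action from $\mathbb F_q$, the two corresponding laws have Hellinger affinity $1-\Omega(\epsilon^2/q)$. Maximum likelihood from $m$ probes therefore errs with probability at most $q^t\exp(-\Omega(m\epsilon^2/q))$, which is at most $0.01$ for small $c_2$. Lemma 4.3 gives
$$N^*(m)=\Omega\Big(\frac{\alpha^2q}{\epsilon^2\lambda^2}\Big)=\Omega\Big(\frac{\alpha^2}{\lambda^4}\min\{m,K/\epsilon^2\}\Big).$$
Together with $N^*(m)>n_0$, this proves (a).

For (b), the coalition probes with uniform actions. By Chernoff bounds, $CSA\lambda/\epsilon^2$ probes estimate every $\mu(s,a)$ to within $\epsilon$ with probability at least $0.99$, and this identifies $a^*$. Apply Lemma 4.3 with $S'=S$ and $A'=A$. ∎

## C Deferred Details for Section 5

### C.1 Proofs of Lemmas 5.1 and 5.2

*Lemma 5.1.* For $\kappa\in Z^j$ with $0\le j\le k$, let $\phi(\kappa)$ be the fraction of its completions to length $k$ that lie in $\mathcal H$. Call $\kappa$ *light* if $\phi(\kappa)<M^{j-k}$. The empty tuple is light, because $M^{-k}=1/D$.

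For each light $\kappa$ of length $j<k$, form the container
$$Z(\kappa)=\{z\in Z:\ (\kappa,z)\text{ is not light}\}.$$
There are at most $D^k$ of these. Since $\phi(\kappa)$ is the average of $\phi(\kappa,z)$ over $z$,
$$\frac{|Z(\kappa)|}{|Z|}M^{j+1-k}\le\phi(\kappa)<M^{j-k},$$
so $|Z(\kappa)|<|Z|/M$.

Suppose $I^k\subseteq\mathcal H$. Then no tuple in $I^k$ is light. A longest light tuple $\kappa$ with entries in $I$ therefore has length less than $k$, and its maximality gives $I\subseteq Z(\kappa)$. ∎

*Lemma 5.2.* A pair $(s,a)\in Z_i\setminus Z_{i+1}$ is not a spike of $(Z_i,c_i)$. Its error is therefore at most $|(Z_i)_s|\,\tau/(|Z_i|\sqrt n)$. At most $k$ of the sets $Z_i$ are nonempty, so
$$|\hat u-u|_*\le\sum_{i:Z_i\ne\emptyset}\sum_s\frac{|(Z_i)_s|}{|Z_i|}\cdot\frac\tau{\sqrt n}\le\frac{k\tau}{\sqrt n}\le\frac\epsilon4.\qquad∎$$

### C.2 Construction of the Tree

Let $J=D^{k+3}$. Every node will have at most $J$ children, so the tree has at most $J^{2k+1}$ nodes.

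We *route* an instance from the root by always moving to the first consistent child, and we stop when there is none. Let $\Theta_g$ be the set of instances that reach node $g$, and let $\Pi_g=\Pi(\cdot\mid\Theta_g)$. The sets $\Theta_g$ at a given depth are disjoint.

The tree is built from the top down. At an internal node $g$, draw $DJ^{2k+2}$ fresh samples from $\Pi$. If fewer than $J$ of them lie in $\Theta_g$, *abandon* $g$ and give it no children. Otherwise the first $J$ of them, $\theta_1,\dots,\theta_J$, are independent draws from $\Pi_g$. We then proceed as follows.

- **At a ball node ending with $Z$,** the children append the centers $x_{\theta_1,Z},\dots,x_{\theta_J,Z}$.
- **At a key node ending with $(Z,c)$,** let $\hat\psi(\mathcal H)$ be the fraction of the $J$ samples with $I_{\theta_j}(Z,c)^k\subseteq\mathcal H$. Choose $\hat{\mathcal H}\subseteq Z^k$ to maximize
$$\hat\psi(\mathcal H)-2D\,|\mathcal H|/|Z|^k. \tag{4}$$
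Comparison with the empty set shows that $\hat{\mathcal H}$ has density at most $1/(2D)$. The children append its containers from Lemma 5.1.

Problem (4) is a maximum-weight closure problem: each sample has profit $1/J$ and requires its keys, each of which costs $2D/|Z|^k$. One minimum cut solves it [17]. The whole construction takes $D^{O(k^2)}$ time and samples.

### C.3 Proof of Theorem 5.3

During step 2, the action shown to a user depends only on the tree, the groups, that user's context and fresh coins. Since $m=0$, it follows that

> $\theta$ is independent of the tree, the groups and the bad records, taken together.

Suppose all experiments are regular, and let $g$ be the node where the route of $\theta$ stops. If $g$ is a leaf, Lemma 5.2 puts an accurate estimate on the list. Otherwise Proposition 3.2 or 3.3 does so, unless one of the following three events occurs.

*(i) The node $g$ is abandoned.* The instance $\theta$ and the samples drawn at a given node are exchangeable. So the probability that $\theta$ reaches the node while fewer than $J$ samples do is at most $J/(DJ^{2k+2})$. Summing over the nodes gives at most $1/D$.

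*(ii) The node $g$ is a ball node, and $x_{\theta,Z}$ lies in one of the $2D$ balls of Proposition 3.2.* Call an instance $\theta$ *popular* if
$$\Pi_g\{\theta':\ \|x_{\theta',Z}-x_{\theta,Z}\|_1\le R\}\ge1/(2D^2).$$
A popular instance has no consistent child with probability at most $e^{-J/(2D^2)}\le1/D$ over the samples.

Now fix the tree and the bad records. A ball of radius $R/2$ that contains the point of an unpopular instance has $\Pi_g$-mass less than $1/(2D^2)$. The unpopular instances in the $2D$ balls thus have mass at most $1/D$. By the independence above, event (ii) has probability at most $2/D$, given that $\theta$ reaches $g$.

*(iii) The node $g$ is a key node, and $I_\theta(Z,c)^k$ lies in the set $\mathcal H$ of Proposition 3.3.* For $\mathcal H'\subseteq Z^k$, let $\psi(\mathcal H')=\Pi_g\{\theta:I_\theta(Z,c)^k\subseteq\mathcal H'\}$. By Hoeffding's inequality, $|\hat\psi-\psi|\le1/D$ on all subsets of $Z^k$, except with probability $2^{|Z|^k+1}e^{-2J/D^2}\le1/D$.

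The set $\mathcal H$ has density at most $D^{-2}$, so optimality in (4) gives $\hat\psi(\hat{\mathcal H}\cup\mathcal H)-\hat\psi(\hat{\mathcal H})\le2/D$. Consequently
$$\psi(\hat{\mathcal H}\cup\mathcal H)-\psi(\hat{\mathcal H})\le4/D.$$
An instance that stops at $g$ has $I_\theta(Z,c)^k\not\subseteq\hat{\mathcal H}$, by Lemma 5.1. Every instance in event (iii) is therefore counted in this difference. By the independence above, event (iii) has probability at most $5/D$, given that $\theta$ reaches $g$.

Internal nodes occur at no more than $2k$ depths, and the sets $\Theta_g$ at each depth are disjoint. Adding the failure probabilities of regularity and of Lemma 2.3, the total is at most $(10k+3)/D\le0.01$. The number of rounds is $kn+1+O(1/\epsilon^2)$. The tree and the list each have size $D^{O(k^2)}$, so $D^{Ck^2}$ users supply all the groups. ∎

### C.4 Proof of Theorem 5.4

We first fix a randomized strategy for the coalition and design a learner that beats it on every instance. The learner knows the strategy, but not its coins or the outcomes of its probes. We remove this knowledge at the end.

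*Step 1: a learner with its own probes.* Bad records at an internal node *propose* at most $D^k$ children. At a ball node, these append the points of Proposition 3.2. At a key node, they append the containers of the set $\mathcal H$ of Proposition 3.3. If $\theta$ is consistent with the node and the experiment is regular, then either the test outputs an accurate estimate or some proposed child is consistent.

Let $J=200k$. The learner draws all groups in advance and works in $2k$ epochs of fixed length. It starts with the list $\mathcal V_1$ containing only the root. In epoch $j$ it does the following.

1. It simulates $J$ fresh copies of the coalition, from the beginning of the interaction to the end of epoch $j$. The simulations use the same groups and the same lists $\mathcal V_1,\dots,\mathcal V_j$, with fresh coins for the coalition and for the random actions. The learner answers their probes with its own.
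2. It lets $\mathcal V_{j+1}$ consist of all children proposed by the simulated bad records of epoch $j$.
3. It runs the real experiments and tests at the internal nodes of $\mathcal V_j$.

The simulation needs no good records, because the coalition never sees them and the node lists do not depend on them. At the end, the learner applies Lemma 2.3 to all test outputs and leaf estimates. It uses $D^{O(k^2)}$ nodes, $2k(kn+1)+O(1/\epsilon^2)$ rounds and at most $2kJm=400k^2m$ probes.

Fix $\theta$ and the groups. The node lists are then independent of the real coalition's coins and probes, and of the coins used for the real actions. So, conditionally on $\mathcal V_1,\dots,\mathcal V_j$, the real bad records of epoch $j$ and the $J$ simulated collections are independent and identically distributed.

Suppose $\mathcal V_j$ contains a consistent internal node, and consider the first one. Let $p$ be the conditional probability that one collection proposes a consistent child there. The probability that the real coalition does so and no copy does is
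$$p(1-p)^J\le1/J.$$
Over all epochs, these events have probability at most $2k/J=0.01$.

Outside these events, and when all experiments are regular, each such epoch either produces an accurate estimate or passes a consistent node to the next list. If no test succeeds, a consistent leaf is reached and Lemma 5.2 applies. The learner therefore returns an $\epsilon$-optimal policy with probability at least $0.98$.

*Step 2: replacing the probes by one user.* Insert $Jm$ idle rounds before each epoch, in which every user receives a fixed action. Step 1 applies unchanged to this schedule.

Now choose one user uniformly at random, and use that user's idle rounds as the learner's probes. With probability at least $3/4$ this user is good. In that case the coalition's view and the learner's output can be coupled to equal those of the run with genuine probes. The success probability is thus at least $0.98-1/4>2/3$, and the idle rounds add $400k^2m$ to $N$.

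*Step 3: one learner for all coalitions.* Fix $\Pi$, and consider the zero-sum game whose payoff is the probability of returning an $\epsilon$-optimal policy. Users, rounds, probes, contexts, actions and rewards are all finite in number, so each side has finitely many pure strategies.

Steps 1 and 2 show that every mixed strategy of the coalition admits a response with payoff above $2/3$. By von Neumann's minimax theorem, a single randomized learner has payoff at least $2/3$ against every coalition. Applying the same argument to Step 1 alone proves the statement about a learner with its own probes. ∎
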